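# Dimension-Dependent Dissipativity for Nesterov's Accelerated Method

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that in every fixed dimension, Nesterov's accelerated method converges strictly faster than its exact dimension-free worst-case rate once the condition number $\kappa$ is large. The dimension-free rate is known to be $1-(4/3+o(1))/\sqrt\kappa$. In $\mathbb R^p$ with $p\ge2$, we prove the rate
$$1-\tfrac43\kappa^{-1/2}-\kappa^{-\frac34+\frac1{4(p-1)}-o(1)}.$$
On the line, we improve the constant $4/3$ itself. The proof combines a dissipation inequality with a volume argument that forces additional energy loss. We also show by example that the constant $4/3$ is attained in the plane, and that $1/p$ is the correct order of the gain in the exponent.

## 1. Introduction

Nesterov's accelerated method (Nesterov, 2003) is a standard algorithm for minimizing an $L$-smooth, $m$-strongly convex function on $\mathbb R^p$. Its classical guarantee is that the objective gap decays like $\rho^{2k}$, where $\rho^2=1-1/\sqrt\kappa$ and $\kappa=L/m$. Hu & Lessard (2017, Theorem 4) derived this guarantee from a dissipation inequality, whose storage function solves a small linear matrix inequality (LMI).

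Two lines of work sharpen this rate. The first uses richer certificates, including integral quadratic constraints (Lessard et al., 2016; Safavi et al., 2018) and larger families of Lyapunov functions (Taylor et al., 2018; Dobson et al., 2023). For the standard tuning, Gannot (2022) obtained $\rho^2=1-(4/3+o(1))/\sqrt\kappa$. The second constructs slow trajectories. Pokutta & Stellato (2026) characterized the exact worst-case rate $q_\star(\kappa)$ over all dimensions. They proved that it is attained in some finite dimension, which may depend on $\kappa$, and that the constant $4/3$ is sharp.

None of these upper bounds depends on $p$, so none can go below $q_\star(\kappa)$. To our knowledge, it has not been determined whether $q_\star(\kappa)$ is the right rate for ill-conditioned problems in a given dimension.

In this paper, we show that it is not. Write the worst-case rate in $\mathbb R^p$ as $1-(4/3+\Gamma_p(\kappa))/\sqrt\kappa$. For fixed $p$ and $\kappa\to\infty$, we prove
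$$\Gamma_1\ge c,\qquad \Gamma_p\to0\quad(p\ge2),\qquad \kappa^{-\frac14+\frac1{4(p-1)}-o(1)}\le\Gamma_p\le\kappa^{-\frac14+\frac Cp}\quad(p\ge2),$$
with absolute constants $c,C>0$. The lower bounds on $\Gamma_p$ are convergence guarantees. They hold at every iteration, for the unmodified method, with no further assumption on the objective. For $p\ge2$ the improvement is in the second-order term, and our planar example shows that it cannot be in the first.

The main idea is to use the terms that an LMI proof discards. These terms stay small only if the iterates keep moving into new directions, and a space of fixed dimension runs out of such directions.

The closest work is Pokutta & Stellato (2026). We use their change of variables, and one of our examples starts from their idea of superposing planar spirals. Their spirals have constant frequencies and weights. Ours accelerate, fade out, and reuse the same planes, which keeps the dimension independent of $\kappa$.

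## 2. Preliminaries

### 2.1. Notation

We write $t_+=\max(t,0)$, and $\preceq$ denotes the semidefinite order. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

Let $\mathcal F_p$ be the class of $L$-smooth, $m$-strongly convex functions on $\mathbb R^p$. We assume $\kappa\ge4$ and set
$$\delta=1/\sqrt\kappa,\qquad q=1-\delta.$$
Nesterov's method, started from $x_{-1}=x_0$, is
$$x_{k+1}=y_k-\tfrac1L\nabla f(y_k),\qquad y_k=x_k+\tfrac{1-\delta}{1+\delta}(x_k-x_{k-1}).\tag{1}$$
Its worst-case rate in dimension $p$ is
$$\rho_p^2:=\sup_{f\in\mathcal F_p,\;x_0}\ \limsup_{k\to\infty}\,(f(x_k)-f_\star)^{1/k}=:1-\left(\tfrac43+\Gamma_p\right)\delta .$$
Appending a quadratic coordinate shows that $\rho_p$ is nondecreasing in $p$. By Pokutta & Stellato (2026, Theorem 4.1 and Corollary 4.4), $q_\star(\kappa)=\sup_p\rho_p^2$.

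### 2.2. Dimension-Free Dissipativity

In all proofs we normalize $L=1$, $x_\star=0$ and $f_\star=0$, so that $m=\delta^2$. The function $h=(f-\frac m2\|\cdot\|^2)/(1-m)$ is convex and $1$-smooth, with minimum $h(0)=0$. Such functions are exactly the envelopes (Moreau, 1965)
$$h(y)=\min_r\left\{\varphi(\delta r)+\tfrac12\|r-y\|^2\right\}$$
of closed convex functions $\varphi:\mathbb R^p\to[0,\infty]$ with $\varphi(0)=0$.

Put $r_k=x_k/(1-m)$. Then (1) says that $y_k=2qr_k-q^2r_{k-1}$ and $r_{k+1}=y_k-\nabla h(y_k)$. The point $r_{k+1}$ attains the minimum defining $h(y_k)$. In the variables $X_k=\delta r_k$ and $W_k=r_k-qr_{k-1}$, the method becomes
$$X_{k+1}=qX_k+\delta W_{k+1},\qquad W_{k+1}=qW_k-\delta g_{k+1},\qquad g_{k+1}\in\partial\varphi(X_{k+1}),\tag{2}$$
with $W_0=X_0$. Conversely, every such trajectory, for every such $\varphi$, comes from a run of (1) on some $f\in\mathcal F_p$.

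Define the quadratic form
$$Q(X,W)=\tfrac12\|W\|^2+\tfrac13X^{\mathsf T}W+\tfrac19\|X\|^2\ \ge\ \max\left\{\tfrac14\|W\|^2,\tfrac1{18}\|X\|^2\right\}.$$
For $k\ge1$, let $F_k=\varphi(X_k)$, $Q_k=Q(X_k,W_k)$ and $\Delta_k=g_k^{\mathsf T}X_k-F_k\ge0$. The stored energy, the dissipation and the mechanical energy are
$$\mathcal V_k=(1+\tfrac\delta3)F_k+(1-\tfrac{2\delta}3)Q_k,\qquad D_k=\tfrac43\Delta_k+\tfrac2{27}\|X_k\|^2+\tfrac\delta4\|g_k\|^2,\qquad \mathcal E_k=F_k+\tfrac12\|W_k\|^2 .$$
The next lemma recovers the known constant $4/3$ while keeping track of the dissipation.

**Lemma 1.** *Let $\tau=\frac{1-\delta}{1+\delta/3}\le1-\frac43\delta+\frac49\delta^2$. For all $k\ge1$,*
$$\mathcal V_{k+1}-\tau\mathcal V_k\le-\delta D_{k+1},\tag{3}$$
$$\mathcal E_{k+1}\le q^2\mathcal E_k+\delta F_k.\tag{4}$$
*In addition, $f(x_k)\le C\mathcal V_k$ and $\mathcal V_1\le Cf(x_0)$.*

*Proof.* Omit the index $k+1$. By (2), $qX_k=X-\delta W$ and $qW_k=W+\delta g$. Convexity gives $F_k\ge g^{\mathsf T}X_k-\Delta$, and hence
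$$qF_k\ge F+\delta\Delta-\delta g^{\mathsf T}W.\tag{5}$$
Adding $\frac12q^2\|W_k\|^2\ge\frac12\|W\|^2+\delta g^{\mathsf T}W$ proves (4).

Expanding $Q(X-\delta W,W+\delta g)$ gives
$$q^2Q_k=(1-\tfrac{2\delta}3)Q+\delta g^{\mathsf T}W+\tfrac\delta3(F+\Delta)+\tfrac{2\delta}{27}\|X\|^2+\delta^2Q(-W,g).$$
Add (5) and use $Q(-W,g)\ge\frac14\|g\|^2$. This yields $qF_k+q^2Q_k\ge\mathcal V_{k+1}+\delta D_{k+1}$. Since $q=\tau(1+\frac\delta3)$ and $q^2\le\tau(1-\frac{2\delta}3)$, inequality (3) follows.

By convexity, $h(x_k)\le h(r_k)\le F_k$. Thus $f(x_k)\le F_k+\frac12\|X_k\|^2\le C\mathcal V_k$. Finally, $F_1+\frac12\|\delta g_1\|^2=h(x_0)\le Cf(x_0)$ and $\|X_0\|^2=\|W_0\|^2\le Cf(x_0)$. So (2) gives $\mathcal V_1\le Cf(x_0)$. ∎

Each term of $D_k$ has a physical meaning. The term $\|X_k\|^2$ penalizes slow oscillations, and $\delta\|g_k\|^2$ penalizes fast ones. The term $\Delta_k$ is small only if $\varphi$ is nearly linear on the segment from $0$ to $X_k$. On such a conical potential, an oscillation speeds up as it decays. A trajectory that keeps all three terms small must therefore repeatedly pass its energy to a slower oscillation in another direction.

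## 3. Dissipativity in Fixed Dimension

### 3.1. Trajectories with Little Dissipation

Let $n=\lceil15/\delta\rceil$. A *block* is a set of indices $\{k_0+1,\dots,k_0+n\}$ with $k_0\ge1$, and its *energy* is $E=\mathcal V_{k_0}$. The block is *$\eta$-lossless* if $E>0$ and $\mathcal V_{k_0+n}\ge e^{-\eta}\tau^nE$. We summarize each such block by two vectors.

**Lemma 2.** *There are an absolute constant $\eta_0\in(0,1)$ and a constant $C_p$, depending only on $p$, such that the following holds for $0<\eta\le\eta_0$. To each $\eta$-lossless block of energy $E$ one can attach $a,z\in\mathbb R^p$ with*
$$a^{\mathsf T}z\ge E/C_p,\qquad\|z\|^2\le C_p\,\eta E,\qquad\|a\|^2\le C_p\,\eta E/\delta.\tag{6}$$
*If $(a,z,E)$ and $(a',z',E')$ belong to any two such blocks of one trajectory, then*
$$|a^{\mathsf T}z'|\le C_p(E'+\eta E).\tag{7}$$

*Proof.* A bar denotes the average over the block. Iterating (3) gives
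$$\sum_{j=1}^n\delta\tau^{-j}D_{k_0+j}\le E-\tau^{-n}\mathcal V_{k_0+n}\le\eta E .$$
Hence $\overline D\le\eta E$. Since $\tau^{-k}\mathcal V_k$ is nonincreasing, we also have $e^{-\eta}\tau^jE\le\mathcal V_{k_0+j}\le E$ for $0\le j\le n$.

We first show that $\overline F\ge cE$. Some $j\in[n/2,n]$ satisfies $\|X_{k_0+j}\|^2\le27\eta E$. We have $\mathcal V_k\le2\mathcal E_k+\|X_k\|^2$ and $\mathcal E_k\le3\mathcal V_k$. Iterating (4) from $k_0+1$ therefore gives
$$\tfrac12(e^{-\eta}\tau^j-27\eta)E\le\mathcal E_{k_0+j}\le12q^{2j}E+n\delta\,\overline F .$$
Here $q^2/\tau\le e^{-2\delta/3}$, so $12q^{2j}\le12e^{-5}\tau^j<\tau^j/10$. Also $\tau^j\ge c$ and $n\delta\le16$. The claim follows if $\eta_0$ is small.

Let $J$ be the set of indices in the block with $\|X_k\|^2\le K\eta E$. Since $F_k\le E$, Markov's inequality gives $\overline{F\mathbf 1_J}\ge cE$ for a large absolute constant $K$. Among the points $X_k$ with $k\in J$, choose a basis $z_1,\dots,z_d$ of their span that has maximal volume, as in Auerbach's lemma. By Cramer's rule, all these points have coordinates in $[-1,1]$ in this basis. Thus
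$$F_k\le g_k^{\mathsf T}X_k\le\sum_{l=1}^d|g_k^{\mathsf T}z_l|\qquad(k\in J).$$
It follows that one basis vector $z$ satisfies $\overline{|g^{\mathsf T}z|}\ge cE/p$. Set $a=\overline{\operatorname{sign}(g^{\mathsf T}z)\,g}$. Then (6) holds, and $\varphi(z)\le E$.

To prove (7), sum $\delta g_k=qW_{k-1}-W_k$ over the block. This gives $\|\overline g\|\le C\sqrt E$. Convexity gives $g_k^{\mathsf T}z'\le\varphi(z')+\Delta_k\le E'+\Delta_k$. Using $|t|=2t_+-t$, we obtain
$$|a^{\mathsf T}z'|\le\overline{|g^{\mathsf T}z'|}\le2E'+2\overline\Delta+\|\overline g\|\,\|z'\|\le2E'+2\eta E+C\sqrt{\eta EE'}.$$
This implies (7). ∎

### 3.2. Example: Dissipativity on the Line

On the line there is no second direction to move into, and the leading constant improves.

**Theorem 3.** *There are absolute constants $c,C,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$, every $f\in\mathcal F_1$ and all $k\ge0$,*
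$$f(x_k)-f_\star\le C\sqrt\kappa\left(1-\frac{4/3+c}{\sqrt\kappa}\right)^k(f(x_0)-f_\star).$$
*The same bound holds for separable $f\in\mathcal F_p$ in every dimension.*

*Proof.* Fix a small absolute constant $\eta\le\eta_0$. Let $\ell$ be the least integer with $\tau^\ell\le\eta$. Then $\tau^\ell\ge\eta/3$ and $n\le\ell\le C/\delta$.

Put $E_i=\mathcal V_{1+i\ell}$ and fix $N\ge1$ with $E_N>0$. Call $i\in\{0,\dots,N-1\}$ *good* if $E_{i+1}\ge e^{-\eta}\tau^\ell E_i$. For good $i$, the block with $k_0=1+i\ell$ is $\eta$-lossless, and Lemma 2 provides scalars $a_i,z_i$. For good $i<j$ we have $E_j\le\eta E_i$, so
$$\frac{|a_i|}{|a_j|}=\frac{|a_iz_j|}{|a_jz_j|}\le2C_1^2\,\eta\,\frac{E_i}{E_j}.$$
If $\eta$ is small, $|a_i|/E_i$ therefore grows by a factor of at least $\eta^{-7/8}$ from each good index to the next. On the other hand, (6) gives
$$c/\sqrt{E_0}\le|a_i|/E_i\le C/\sqrt{\delta E_N}.$$

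If at least $3N/4$ indices are good, these facts imply $E_N\le C\delta^{-1}\eta^{21N/16}E_0$. Otherwise, $E_N\le(\tau^\ell e^{-\eta/4})^NE_0$. For small $\eta$ we have $\eta^{21/16}\le\tau^\ell e^{-\eta/4}$. So in both cases
$$E_N\le C\delta^{-1}(\tau^\ell e^{-\eta/4})^NE_0 .$$
Since $\eta/(4\ell)\ge c\delta$, Lemma 1 gives the stated bound. For separable $f$, the method acts coordinatewise and the bounds can be summed. ∎

### 3.3. Dissipativity in Higher Dimensions

For $p\ge2$, we replace the ratio of scalars by a determinant. The next lemma shows that $\mathbb R^p$ cannot contain a long sequence of pairs of the kind produced by Lemma 2.

**Lemma 4.** *Let $p\ge2$, $H$ and $M$ be positive integers with*
$$2(H-1)>(p-2)(M+2).\tag{8}$$
*There is an integer $N=N(p,H,M)$ with the following property. For every $K>0$ and all sufficiently large $b$, no vectors $a_i,z_i\in\mathbb R^p$, $0\le i\le N$, satisfy*
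$$a_i^{\mathsf T}z_i\ge1,\qquad|a_i^{\mathsf T}z_j|\le Kb^{(j-i-H)_+},\qquad\|a_i\|^2\le Kb^{M-i},\qquad\|z_j\|^2\le Kb^{j}\tag{9}$$
*for all $i,j$.*

*Proof.* Take $N=R+H+M+3$ with $R$ large, and suppose such vectors exist. In this proof, $C$ may depend on everything except $b$ and the vectors, and $o(1)$ refers to $b\to\infty$. The constants in $O(1/R)$ depend only on $p,H,M$. Define
$$A_s=\sum_{i\ge s}a_ia_i^{\mathsf T},\qquad Z_t=\sum_{j\le t}z_jz_j^{\mathsf T},\qquad\Sigma(s,t)=\log_b\det(I+b^2A_sZ_t).$$
For integers $-(M+2)\le u\le H-1$, let $S(u)$ be the average of $\Sigma(t-u,t)$ over $H\le t<H+R$. We derive incompatible bounds on $S(H-1)$.

*Lower bound.* On positive semidefinite matrices, $\det(I+AZ)$ is nondecreasing in each argument. Hence $\Sigma(t,t)\ge\log_b(1+b^2(a_t^{\mathsf T}z_t)^2)\ge2$. The norm bounds in (9) give
$$0\le\Sigma(t-u,t)\le p(M+2+u)+o(1).\tag{10}$$
Thus $S(0)\ge2$ and $S(-M-2)=o(1)$.

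For $Z\succ0$, the derivative of $A\mapsto\log\det(I+AZ)$ in a direction $P\succeq0$ is $\operatorname{tr}[(Z^{-1}+A)^{-1}P]$. This is nondecreasing in $Z$. Integrating, and extending to singular $Z$ by continuity, we get
$$\Sigma(s,t+1)-\Sigma(s+1,t+1)\ge\Sigma(s,t)-\Sigma(s+1,t).$$
Set $s=t-u$ and average over $t$. By (10), shifting the range of $t$ by one changes an average by $O(1/R)$. Hence
$$S(u+1)-S(u)\ge S(u)-S(u-1)-O(1/R)\qquad(-M-2<u<H-1).$$
So $S$ is convex up to $O(1/R)$, and
$$S(H-1)\ge2+\frac{2(H-1)}{M+2}-O(1/R)-o(1).\tag{11}$$

*Upper bound.* Let
$$B_t=b^{-t}I+\sum_{i=0}^Nb^{-2(t-i-H)_+}a_ia_i^{\mathsf T}.$$
By (9), $z_j^{\mathsf T}B_tz_j\le C$ for $j\le t$. Hence $\operatorname{tr}(B_tZ_t)\le C$, and so $Z_t\preceq CB_t^{-1}$. Comparing coefficients gives $b^2B_{t+1}\succeq B_t+(b^2-1)A_{t+1-H}$. Therefore
$$2p+\log_b\frac{\det B_{t+1}}{\det B_t}\ge\log_b\det\left(I+(b^2-1)A_{t+1-H}B_t^{-1}\right)\ge\Sigma(t+1-H,t)-o(1).$$
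We also have $b^{-t}I\preceq B_t\preceq Cb^{M+H-t}I$. When we average over $t$, the logarithms on the left telescope, and their average is at most $-p+p(M+H)/R+o(1)$. Thus
$$S(H-1)\le p+O(1/R)+o(1).$$
By (8), this contradicts (11) when first $R$ and then $b$ are large. ∎

We can now prove the main result.

**Theorem 5.** *Let $p\ge2$ and $\epsilon>0$. There is $\kappa_0(p,\epsilon)$ such that, for $\kappa\ge\kappa_0$, every $f\in\mathcal F_p$ and all $k\ge0$, Nesterov's method (1) satisfies*
$$f(x_k)-f_\star\le C\left(1-\frac4{3\sqrt\kappa}-\kappa^{-\frac34+\frac1{4(p-1)}-\epsilon}\right)^k(f(x_0)-f_\star),$$
*where $C$ is an absolute constant.*

*Proof.* We may assume $\epsilon<1/4$. Take $M$ even and $H=\frac12(p-2)(M+2)+2$, so that (8) holds. As $M\to\infty$,
$$\gamma:=\frac H{2M+4H}\longrightarrow\frac14-\frac1{4(p-1)}.$$
Fix $M$ so that $\gamma$ is within $\epsilon/2$ of this limit, and take $N$ from Lemma 4. Define $b$ by $\delta=b^{-M-2H}$, and put $\eta=b^{-H}=\kappa^{-\gamma}$. Then $\eta^2/\delta=b^M$. Let $\ell$ be the least integer with $\tau^\ell\le1/b$, and put
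$$T=N\ell+n=O_{p,\epsilon}(\delta^{-1}\log\kappa).$$
We claim that for large $\kappa$ the multistep dissipation inequality
$$\mathcal V_{k+T}\le e^{-\eta}\tau^T\mathcal V_k\tag{12}$$
holds on every trajectory and for every $k\ge1$.

Suppose (12) fails at $k$. Since $\tau^{-j}\mathcal V_j$ is nonincreasing, the blocks with $k_0=k+i\ell$, $0\le i\le N$, are all $\eta$-lossless. For large $\kappa$, their energies satisfy $\frac12b^{-i}E_0\le E_i\le b^{-i}E_0$. Take $a_i,z_i$ from Lemma 2 and rescale them:
$$\hat a_i=\sqrt{\eta/E_0}\;a_i,\qquad\hat z_j=\frac{C_p}{E_j}\sqrt{E_0/\eta}\;z_j.$$
By (6) and (7), for some $K$ depending only on $p$,
$$\hat a_i^{\mathsf T}\hat z_i\ge1,\qquad|\hat a_i^{\mathsf T}\hat z_j|\le\tfrac K2(1+b^{j-i-H}),\qquad\|\hat a_i\|^2\le Kb^{M-i},\qquad\|\hat z_j\|^2\le Kb^j.$$
Since $b\to\infty$ with $\kappa$, this contradicts Lemma 4 and proves (12).

Together, (3) and (12) give $\mathcal V_k\le e^\eta(\tau e^{-\eta/T})^{k-1}\mathcal V_1$. Moreover, $\eta/T\ge c_{p,\epsilon}\,\kappa^{-1/2-\gamma}/\log\kappa$. The result now follows from Lemma 1. ∎

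## 4. Tightness of the Rates

We first show that the leading constant in Theorem 5 cannot be improved for any $p\ge2$.

**Theorem 6.** *For every $p\ge2$, we have $\Gamma_p(\kappa)\to0$ as $\kappa\to\infty$.*

*Proof.* Theorem 5 gives $\Gamma_p\ge0$ for large $\kappa$, and $\Gamma_p\le\Gamma_2$. Section A of the supplementary material proves $\limsup\Gamma_2\le0$. ∎

The planar example builds on the known fact that inertial dynamics lose energy slowly on potentials resembling $|x|$ (Su et al., 2016; Aujol et al., 2022). Smoothness limits the duration of this effect along one axis. We renew it indefinitely by passing the energy between two axes.

Next we show that the gain in the exponent has the correct order in $p$.

**Theorem 7.** *There is an absolute constant $C$ such that, for every $p$ and all sufficiently large $\kappa$, we have $\Gamma_p(\kappa)\le\kappa^{-1/4+C/p}$.*

*Proof.* The quadratic $\frac m2\|x\|^2$ has rate $(1-\delta)^2$, so $\Gamma_p\le2/3$. This covers any bounded range of $p$ if $C$ is large. Section B of the supplementary material treats large $p$. ∎

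**Corollary 8.** *For every fixed $p$, we have $\rho_p^2<q_\star(\kappa)$ for all sufficiently large $\kappa$. Hence the least dimension in which $q_\star(\kappa)$ is attained tends to infinity with $\kappa$.*

*Proof.* By monotonicity we may assume $p\ge2$. Choose $p'$ with $C/p'<1/(4(p-1))$, where $C$ is the constant of Theorem 7. Theorems 5 and 7 give $\Gamma_p>\Gamma_{p'}$ for large $\kappa$. Thus $\rho_p^2<\rho_{p'}^2\le q_\star(\kappa)$. ∎

**Remark 9.** A certificate of the form $\tilde P\otimes I_p$, as in Hu & Lessard (2017), is valid in all dimensions at once. For $\epsilon<1/(4(p-1))$ and large $\kappa$, the rate in Theorem 5 is therefore better than any rate such a certificate can prove, for any dimension-free supply rates and any amount of memory.

## 5. Conclusion and Future Work

We showed that dimension forces Nesterov's method to dissipate more energy than any dimension-free analysis can detect. The leading constant exceeds $4/3$ on the line and equals $4/3$ in every higher dimension. The next term of the rate is $\kappa^{-3/4+\Theta(1/p)}$.

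Our results concern the standard tuning and large $\kappa$, and we have not made the thresholds on $\kappa$ explicit. We have not determined the leading constant on the line, or whether the coefficient $1/(4(p-1))$ in Theorem 5 is exact for $p\ge3$. It would also be useful to extend the volume argument to other momentum methods.

## References

Aujol, J.-F., Dossal, C., and Rondepierre, A. Convergence rates of the heavy ball method for quasi-strongly convex optimization. *SIAM Journal on Optimization*, 32(3), 2022.

Dobson, P., Sanz-Serna, J. M., and Zygalakis, K. C. On the connections between optimization algorithms, Lyapunov functions, and differential equations: theory and insights. arXiv:2305.08658, 2023.

Gannot, O. A frequency-domain analysis of inexact gradient methods. *Mathematical Programming*, 194:975–1016, 2022.

Hu, B. and Lessard, L. Dissipativity theory for Nesterov's accelerated method. In *ICML*, 2017.

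Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1):57–95, 2016.

Moreau, J.-J. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

Nesterov, Y. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2003.

Pasechnyuk-Vilensky, D. and Takáč, M. Two answers on heavy-ball dynamics. arXiv:2610.09912, 2026.

Pokutta, S. and Stellato, B. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.

Safavi, S., Joshi, B., França, G., and Bento, J. An explicit convergence rate for Nesterov's method from SDP. In *ISIT*, pp. 1560–1564, 2018.

Su, W., Boyd, S., and Candès, E. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *Journal of Machine Learning Research*, 17(153):1–43, 2016.

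Taylor, A., Hendrickx, J., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

Taylor, A., Van Scoy, B., and Lessard, L. Lyapunov functions for first-order methods: tight automated convergence guarantees. In *ICML*, 2018.

---

# Supplementary Material

## A. Proof of Theorem 6

Let $c_0=e^{-6}$. We will fix a large $t_1$ and set $\sigma=\frac13(c_0t_1-2)e^{-t_1}$, which is then small and positive. Next we take $\varepsilon>0$ small, and finally $\delta$ small. Constants $c,C$ do not depend on these choices, while $c_\sigma,C_\sigma$ may depend on $t_1$. The symbol $o(1)$ refers to $\varepsilon\to0$.

Write $X=(x,y)$ and $W=(u,v)$, and let $\Pi$ swap the two coordinates. Define
$$\psi_0(x,y)=(\sigma|y|/\varepsilon-x-4)_+,\qquad\psi_j(X)=\varepsilon^{2j}\psi_0(\varepsilon^{-j}\Pi^jX),\qquad\varphi=\sum_{j\ge0}\psi_j .$$
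In particular, $\psi_1=(\sigma|x|-\varepsilon y-4\varepsilon^2)_+$. The function $\varphi$ is convex, Lipschitz and nonnegative, with $\varphi(0)=0$.

We first study the continuous-time limit of (2):
$$\dot X=W-X,\qquad\dot W\in-W-\partial\varphi(X).\tag{S1}$$
A subgradient of $\psi_j$ has the form $\varepsilon^j\lambda_j\Pi^j(-1,s_j\sigma/\varepsilon)$, where $s_j\in[-1,1]$ is a subgradient of the absolute value and $\lambda_j\in[0,1]$. We have $\lambda_j=1$ where the argument of the positive part is positive, and $\lambda_j=0$ where it is negative. Thus
$$\dot u=-u+\lambda_0-\sigma\lambda_1s_1+e_1,\qquad\dot v=-v-\lambda_0s_0\sigma/\varepsilon+\varepsilon\lambda_1+e_2,\tag{S2}$$
with $|e_1|\le2\varepsilon^2$ and $|e_2|\le2\sigma\varepsilon$.

Along a Lipschitz curve, the chain rule for a finite convex function holds almost everywhere, with any subgradient. So $V=\varphi(X)+Q(X,W)$ satisfies
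$$\dot V=-\tfrac43V-\tfrac43\Delta-\tfrac2{27}\|X\|^2,\qquad\Delta=4\sum_{j\ge0}\varepsilon^{2j}\lambda_j\le4\lambda_0+5\varepsilon^2.\tag{S3}$$
Let $E_0=\frac12v^2+\psi_0$ and $E_1=\frac12u^2+\psi_1$. Define the compact set
$$\mathcal S=\{(X,W):\ |x|\le2,\ \ c_0\le u\le2,\ \ E_0\le200\}.$$

**Claim.** *Every solution of (S1) starting in $\mathcal S$ stays in $\|X\|\le3$. At some time $T=\frac32\log(1/\varepsilon)+O_\sigma(1)$, the point $\varepsilon^{-1}(\Pi X,\Pi W)$ lies in the interior of $\mathcal S$.*

*Step 1: the oscillation in $y$ dies out quickly.* Since $|\dot u+u|\le2$, the bounds $|x|,|u|\le2$ persist. From (S2) and $\psi_0\le\lambda_0E_0$,
$$\dot E_0=-2E_0+\psi_0-\lambda_0(4+u)+v(\varepsilon\lambda_1+e_2)\le-2E_0+\lambda_0(E_0-2)+2\varepsilon\sqrt{2E_0}.$$
Using $\lambda_0\le1$ gives $\sqrt{2E_0}\le20e^{-t/2}+4\varepsilon$. So $E_0\le1$ for $t\ge6$, and from then on
$$\dot E_0\le-2E_0-\lambda_0+2\varepsilon\sqrt{2E_0}.\tag{S4}$$
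It follows that, for all $t\ge0$,
$$|v|\le\sqrt{2E_0}\le Ce^{-t}+2\varepsilon,\qquad|y|\le C\varepsilon/\sigma,\qquad|y|\le C(1+t)e^{-t}+2\varepsilon .$$
The second bound uses $\psi_0\le E_0$, and the third uses $\dot y=v-y$. In particular, $\|X\|\le3$.

Put $t_2=\frac54\log(1/\varepsilon)$. For $t\ge t_2$ we have $|y|,|v|\le3\varepsilon$, and hence $\lambda_0=\psi_0=0$. For fixed $s\ge6$, multiply (S4) by $e^{4(t-s)/3}$ and integrate up to $t_2$. The last term contributes $O(\varepsilon^{1/3})$, so
$$\int_s^\infty e^{4(t-s)/3}\lambda_0\,dt\le Ce^{-2s}+o(1).\tag{S5}$$
In particular, $\int_0^\infty e^t\lambda_0\,dt\le C$.

*Step 2: the total energy decays slowly.* By (S2), $|\ddot x+2\dot x+x-\lambda_0|=|\dot u+u-\lambda_0|\le2\sigma$. Variation of constants gives
$$x(t)\ge(c_0t-2)e^{-t}-2\sigma,\qquad|x(t)|,|u(t)|\le C(1+t)e^{-t}+2\sigma .$$
Thus $x(t_1)\ge\sigma$, and $\sigma^2/18\le V(t_1)\le C\sigma^2$. By (S3), $V(t)\le C\sigma^2e^{-4(t-t_1)/3}$ for $t\ge t_1$.

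Since $\psi_1\le V$, we have $\sigma|x|\le V+C_\sigma\varepsilon^2$. Hence $\|X\|^2\le2V^2/\sigma^2+C_\sigma\varepsilon^2$. For $t\ge t_1$, the function $U=e^{4(t-t_1)/3}V$ therefore satisfies
$$\dot U\ge-Ce^{-4(t-t_1)/3}U-e^{4(t-t_1)/3}\left(\tfrac{16}3\lambda_0+C_\sigma\varepsilon^2\right).$$
Grönwall's inequality and (S5) give
$$U(t)\ge c\sigma^2-Ce^{-2t_1}-o(1)-C_\sigma\varepsilon^2e^{4(t-t_1)/3}.$$
As $\sigma e^{t_1}\to\infty$ with $t_1$, we can fix $t_1$ so that $Ce^{-2t_1}\le c\sigma^2/2$. Then
$$c_\sigma e^{-4t/3}-C_\sigma\varepsilon^2\le V(t)\le C_\sigma e^{-4t/3}\qquad(t\ge t_1).$$
The time $T$ at which $V(T)=100\varepsilon^2$ is therefore $\frac32\log(1/\varepsilon)+O_\sigma(1)$. Note that $T-t_2\to\infty$.

*Step 3: the coordinates exchange roles.* On $[t_2,T]$ we have $100\varepsilon^2\le V\le C_\sigma\varepsilon^{5/3}$. Hence $|x|\le\varepsilon$ and $\|X\|^2\le10\varepsilon^2$. By (S3),
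$$\dot V\ge-\tfrac43V-8\varepsilon^2\ge-\tfrac32V.$$
The same bounds give $|V-E_1|\le\frac14E_1+10\varepsilon^2$, so $V/2<E_1<2V$. As in Step 1,
$$\dot E_1=-2E_1+\psi_1-\lambda_1(4\varepsilon^2+\varepsilon v)+ue_1\le(-2+\lambda_1+o(1))E_1 .$$
Comparing the two decay rates over $[T-5,T]$ yields
$$\int_{T-5}^T\lambda_1\,dt\ge10-\tfrac{15}2-\log4-o(1)\ge1 .$$
On $[t_2,T]$ we have $\dot v=-v+\varepsilon\lambda_1+e_2$. Therefore
$$v(T)\ge(e^{-5}-2\sigma-o(1))\varepsilon>c_0\varepsilon,\qquad|y(T)|,|v(T)|\le(1+2\sigma+o(1))\varepsilon<2\varepsilon .$$
Together with $E_1(T)<200\varepsilon^2$, this proves the claim.

*Step 4: discrete time.* Fix $\varepsilon$. Consider any sequence of trajectories of (2) that start in $\mathcal S$, with $\delta\to0$. Their linear interpolants at times $k\delta$ are uniformly bounded and equi-Lipschitz. A subsequence converges locally uniformly. Its limit solves (S1), because $\partial\varphi$ is bounded and has a closed graph and convex values.

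The claim therefore implies the following for all small $\delta$. Every trajectory of (2) starting in $\mathcal S$ lies in $\varepsilon\Pi\mathcal S$ at some step $k$ with $k\delta\ge\frac32\log(1/\varepsilon)-C_\sigma$, and it stays in $\|X\|<4$ until then. Indeed, a sequence of counterexamples would have a limit contradicting the claim.

For $j<0$, the function $\psi_j$ vanishes on $\|X\|\le4$. Hence $\varepsilon^{-2i}\varphi(\varepsilon^i\Pi^iX)=\varphi(X)$ on this ball for every $i\ge0$. The preceding statement can thus be iterated after rescaling.

Start from $X_0=W_0=(1,0)$, which lies in $\mathcal S$. We obtain indices $k_i$ with
$$k_i\delta\ge i\left(\tfrac32\log(1/\varepsilon)-C_\sigma\right),\qquad\|W_{k_i}\|\ge c_0\varepsilon^i .$$
Since $\delta W_k=X_k-qX_{k-1}$ and $f(x_k)\ge c\|X_k\|^2$, it follows that
$$\rho_2^2\ge\exp\left(-\delta\,\frac{2\log(1/\varepsilon)}{\frac32\log(1/\varepsilon)-C_\sigma}\right).$$
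Letting $\delta\to0$ and then $\varepsilon\to0$ gives $\limsup\Gamma_2\le0$. ∎

## B. Proof of Theorem 7

We prescribe a trajectory and then interpolate it by a convex function, following the approach of Taylor et al. (2017).

Let $n=\lfloor(p-1)/2\rfloor$ and $\omega=\delta^{-1/4}=\kappa^{1/8}$. Choose $b\in\mathbb Z+\sqrt2$ with $\omega^{3/n}\le b\le\omega^{3/n}+1$. We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le b^CB$ for large $\kappa$, with $C$ absolute. We take $p$ larger than an absolute constant, so that each of the finitely many factors $b^C$ below is at most $\omega^{1/100}$.

*Step 1: the curve.* Let $\lambda\in[\frac43,\frac32]$, to be chosen below. Put $E(t)=e^{-\lambda t}$ and $T=2\lambda^{-1}\log b$. Let $\chi(s)=\exp(-1/(4-s^2))$ for $|s|<2$, and $\chi(s)=0$ otherwise. For $l\in\mathbb Z$, define
$$\alpha_l(t)=\frac{\chi(t/T-l)}{\big(\sum_j\chi(t/T-j)^2\big)^{1/2}},\qquad\mu_l=\omega b^{-l},\qquad\nu_l(t)=\frac{\mu_l}{\sqrt{E(t)}}=\omega b^{t/T-l},\qquad\theta_l=\frac{2\nu_l}\lambda .$$
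Then $\dot\theta_l=\nu_l$. We work in $\ell^2(\mathbb Z;\mathbb C)$ with its real inner product. Let $z=(\alpha_le^{i\theta_l})_l$, a unit vector, and set
$$Y=Ez,\qquad G_l(t)=-\frac{Y_l(t)-2qY_l(t-\delta)+q^2Y_l(t-2\delta)}{\delta^2\mu_l^2},\qquad r=G-z .$$
Only indices with $|t/T-l|\le3$ contribute, and these satisfy $\omega\lesssim\nu_l\lesssim\omega$. Hence $\|Y^{(j)}\|\lesssim\omega^jE$ for $j\le4$.

By Taylor's formula, the numerator of $G_l$ is $\delta^2\big(\ddot Y_l+2\dot Y_l+Y_l+\tilde O(\delta\omega^3E)\big)$. Since $\delta=\omega^{-4}$ and $\mu_l^2=\nu_l^2E$, this gives
$$r_l=e^{i\theta_l}\left[-\frac i{\nu_l}\left(2\dot\alpha_l+(2-\tfrac32\lambda)\alpha_l\right)+R_l\right]+\tilde O(\omega^{-3}),$$
where $R_l=-\mu_l^{-2}(1+\frac d{dt})^2(E\alpha_l)$ is real and $\tilde O(\omega^{-2})$. The same Taylor estimate applied to $\dot Y$ shows that the derivative of the remainder is $\tilde O(\omega^{-2})$.

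We have $\dot Y_l=Ee^{i\theta_l}(\dot\alpha_l-\lambda\alpha_l+i\nu_l\alpha_l)$ and $\sum_l\alpha_l\dot\alpha_l=0$. Therefore, uniformly in $\lambda$,
$$\|r\|\lesssim\omega^{-1},\qquad\|\dot r\|\lesssim1,\qquad\langle r,z\rangle=\tilde O(\omega^{-2}),\qquad\langle r,\dot Y\rangle=E\left(\tfrac32\lambda-2+\tilde O(\omega^{-2})\right).\tag{S6}$$
Define
$$\Phi(t)=E(t)-\int_t^\infty\langle r,\dot Y\rangle,\qquad\Delta=\langle G,Y\rangle-\Phi=E\left(\frac{3\lambda-4}{2\lambda}+\tilde O(\omega^{-2})\right).$$
Now choose $\lambda=\frac43+b^{C_0}\omega^{-2}$ with a sufficiently large absolute constant $C_0$. Then
$$\Delta\ge\omega^{-2}E,\qquad\Phi=E\,(1+\tilde O(\omega^{-2}))>0.\tag{S7}$$

*Step 2: the curve has no close returns.* Let $h=|t-s|$ and $d=\|z(t)-z(s)\|$. We claim that
$$d\gtrsim\min\{\omega h,\omega^{-1/2}\}.\tag{S8}$$
Since $(\log\chi)''<0$, the ratio $\alpha_{l+1}/\alpha_l$ has positive derivative wherever both terms are positive. As a function of $t/T$, the curve $(\alpha_l)_l$ is thus an injective immersion, periodic up to a shift of indices. Compactness gives
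$$d\ge c\min\{1,h/T\}\gtrsim\min\{1,h\}.$$
This proves (S8) for $h\ge1$.

For $h<1$, take $l=\lfloor s/T\rfloor$. Then $\alpha_l,\alpha_{l+1}\ge c$ at both times. Put $\Theta=|\theta_{l+1}(t)-\theta_{l+1}(s)|/2\pi$, so that $\omega h\lesssim\Theta\lesssim\omega h$. As $\theta_l=b\,\theta_{l+1}$,
$$d\ge c\left(\operatorname{dist}(\Theta,\mathbb Z)+\operatorname{dist}(b\Theta,\mathbb Z)\right).$$
If $\Theta\le\frac12$, then $d\gtrsim\omega h$. Otherwise, let $j\ge1$ be an integer nearest to $\Theta$. Then
$$\frac1{4j}\le\operatorname{dist}(\sqrt2j,\mathbb Z)=\operatorname{dist}(bj,\mathbb Z)\le\operatorname{dist}(b\Theta,\mathbb Z)+b\operatorname{dist}(\Theta,\mathbb Z),$$
so $d\gtrsim1/(\omega h)$. Multiplying by $d\gtrsim h$ gives $d^2\gtrsim1/\omega$. This proves (S8).

*Step 3: convexity.* Let $I(s,t)=\Phi(t)+\Delta(s)-\langle G(s),Y(t)\rangle$. The definitions give two expressions for it:
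$$I(s,t)=\tfrac12E(t)d^2+\int_s^t\langle r(\xi)-r(s),\dot Y(\xi)\rangle\,d\xi,$$
$$I(s,t)=E(t)\left(\tfrac12d^2-\langle r(s),z(t)\rangle\right)+\Phi(t)-E(t)+\Delta(s).$$
If $h\le\omega^{-3/2}$, the integral is $\tilde O(\omega h^2E(t))$, while $d^2\gtrsim\omega^2h^2$. Hence $I(s,t)\ge0$.

If $h>\omega^{-3/2}$, then $d\gtrsim\omega^{-1/2}$. By (S6), $|\langle r(s),z(t)\rangle|\lesssim\omega^{-2}+d/\omega$. The second expression and (S7) then give
$$I(s,t)\ge\tfrac14E(t)d^2+\Delta(s)\ge\omega^{-2}(E(t)+E(s)).\tag{S9}$$

*Step 4: reusing the planes.* Let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be the standard basis of $\mathbb C^n\cong\mathbb R^{2n}$, and set
$$X(t)=\sum_l\mu_l^{-1}Y_l(t)\,\mathbf e_{l\bmod n},\qquad g(t)=\sum_l\mu_lG_l(t)\,\mathbf e_{l\bmod n}.$$
By construction,
$$X(t)-2qX(t-\delta)+q^2X(t-2\delta)=-\delta^2g(t),$$
which is the recurrence in (2).

The products $\langle g(s),X(t)\rangle$ and $\langle G(s),Y(t)\rangle$ differ only through pairs of distinct indices that are congruent modulo $n$. Such pairs occur only if $h\ge(n-5)T$. Their contribution is then
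$$\tilde O\left(\sqrt{E(s)E(t)}\right)=\tilde O\left(b^{-n}\max\{E(s),E(t)\}\right).$$
Since $b^{-n}\le\omega^{-3}$, this is absorbed by (S9). Hence, for all $s$ and $t$,
$$\langle g(s),X(t)\rangle-\Delta(s)\le\Phi(t),\quad\text{with equality when }s=t.\tag{S10}$$

*Step 5: starting from rest.* We append one decaying coordinate and change the first gradient, a device used by Pasechnyuk-Vilensky & Takáč (2026). For a large $R$, set
$$X_k=(X(k\delta),Rq^k)\ \ (k\ge0),\qquad W_0=X_0,\qquad W_k=(X_k-qX_{k-1})/\delta\ \ (k\ge1),$$
and let $g_k=(qW_{k-1}-W_k)/\delta$. For $k\ge2$ we have $g_k=(g(k\delta),0)$. The last coordinate of $g_1$ is $qR/\delta$.

Define
$$\ell_k(\xi)=\Phi(k\delta)+\langle g_k,\xi-X_k\rangle,\qquad\varphi=\max\Big\{0,\ \sup_{k\ge1}\ell_k\Big\}.$$
For $k\ge2$, (S10) and (S7) give $\ell_k(X_j)\le\Phi(j\delta)$ for all $j\ge1$, and $\ell_k(0)=-\Delta(k\delta)<0$. At $0$ and at every $X_j$ with $j\ge2$, the function $\ell_1$ is at most $C_{\kappa,p}-q^2R^2$. This is negative for large $R$.

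Thus $\varphi$ is convex and nonnegative, $\varphi(0)=0$, and $g_k\in\partial\varphi(X_k)$ for all $k\ge1$. We have obtained a trajectory of (2) with $W_0=X_0$, in dimension $2n+1\le p$.

Finally,
$$\|X(t)\|^2=E(t)\sum_l\alpha_l^2/\nu_l^2\ge E(t)/(\omega^2b^4).$$
So $\rho_p^2\ge e^{-\lambda\delta}\ge1-\lambda\delta$, and
$$\Gamma_p\le b^{C_0}\omega^{-2}\le\kappa^{-1/4+C/p}.\qquad∎$$
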